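\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand\eps{\varepsilon}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\RR{{\mathbb R}}
\newcommand\E{\operatorname{\mathbb E{}}}
\renewcommand\Pr{\operatorname{\mathbb P{}}}
\newcommand\supp{\operatorname{supp}}
\newcommand\floor[1]{\lfloor #1 \rfloor}
\newcommand\norm[1]{\|#1\|}
\newcommand\Bignorm[1]{\Bigl\|#1\Bigr\|}
\newcommand\cA{{\mathcal A}}
\newcommand\cD{{\mathcal D}}
\newcommand\cF{{\mathcal F}}
\newcommand\cM{{\mathcal M}}
\newcommand\cP{{\mathcal P}}
\newcommand\cT{{\mathcal T}}
\newcommand\cW{{\mathcal W}}
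\newcommand{\indic}[1]{\mathbf{1}_{\{{#1}\}}}
\newcommand\dd{\,\mathrm{d}}

\begin{document}
\title{On Wormald's differential equation method\\ for prioritised processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend Warnke's non-asymptotic version of the differential equation method to processes that choose among finitely many operations by a fixed order of priority, and whose drift is therefore discontinuous. We assume that each single operation has Lipschitz drift, and we impose a sign condition and a non-degeneracy condition where priority classes are empty. The approximation error and the failure probability then have the same form as without priorities, and nothing needs to be known about the phases of the process. Every matrix excluded by the non-degeneracy condition occurs in a counterexample. We illustrate the result with the minimum degree greedy algorithm for independent sets.
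\end{abstract}

\section{Introduction}
The differential equation method shows that a random process with small steps stays near the solution of a deterministic system. It goes back to Kurtz~\cite{Kurtz} and to Karp and Sipser~\cite{KS}, and its standard combinatorial form is due to Wormald~\cite{W95,W99}. Warnke~\cite[Theorem~2]{Warnke} proved the following sharper version. Suppose that $a$ variables change by at most $\beta$ per step, and that their expected changes are, up to a small error, $L$-Lipschitz functions of the rescaled state. Then, with probability at least $1-2ae^{-n\lambda^2/(8T\beta^2)}$, they stay within $3e^{LT}\lambda n$ of the predicted trajectory for up to $Tn$ steps, provided that they start within $\lambda n$ of it and that it keeps away from the boundary of the domain. The later one-sided version of Bennett and MacRury~\cite{BM} also assumes Lipschitz functions.

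This assumption fails for many greedy algorithms. They process a vertex of minimum degree, or a unit clause if there is one, so their drift jumps when some variable moves between $0$ and $1$. The process often spends a linear number of steps at such discontinuities. Individual algorithms have been handled by grouping steps into rounds or by smoothing the priority rule~\cite{W95,DW,Ach,AM}. The closest general result is due to Wormald~\cite{W03}, see also Hoppen and Wormald~\cite{HW}. For a class of algorithms on graphs of bounded degree, he derives differential equations phase by phase, and shows that a modified, \emph{deprioritised} algorithm follows them up to an error of $o(n)$, subject to conditions at the ends of the phases.

Discontinuous drifts have also been studied outside combinatorics. Gast and Gaujal~\cite{GG} prove convergence to the solution set of a differential inclusion. Their explicit error bounds need a one-sided Lipschitz condition, which priority rules violate in general. Queueing theory has fluid models for static priorities~\cite{CY}, and for networks with state-dependent reflection~\cite{MP}. We borrow from it the use of cumulative service times and of weighted workloads.

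In this note we show that Warnke's bounds hold, up to constants, for the prioritised process itself, under two conditions on the drift at points where priority classes are empty (Theorem~\ref{thm:main}). The phases may be infinite in number, their transitions may be degenerate, and classes may remain critical for a linear number of steps. The constants do not depend on the number of variables outside the priority classes, and the case of a single operation contains Warnke's theorem. The next two subsections describe the result informally and explain the proof in the simplest case. Section~\ref{sec:main} gives the theorem, its proof, the counterexamples and an application, and Section~\ref{sec:final} lists some limitations.

\subsection{Flavour of the result}
Let $Y(i)=(Y_1(i),\ldots,Y_a(i))$. We think of the first $d$ coordinates as the numbers of items waiting in $d$ \emph{classes}, where class $1$ is the most urgent. Suppose that
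\begin{itemize}
\itemsep0em
\item each step performs operation $j$, where $j$ is the first non-empty class, or operation $d+1$ if all classes are empty, and
\item operation $j$ changes $Y(i)$ by $O(1)$, with expectation $F^j(i/n,Y(i)/n)+O(n^{-1/2})$ for a Lipschitz function $F^j$.
\end{itemize}
If $p_j(t)$ denotes the proportion of the steps near $tn$ that use operation $j$, then the natural candidate for the limit of $Y(tn)/n$ is given by
\begin{equation}\label{eq:system}
y'(t)=\sum_{j=1}^{d+1}p_j(t)F^j\bigl(t,y(t)\bigr),\qquad y_k(t)\ge0\ \text{ for }k\le d,\qquad p_j(t)y_k(t)=0\ \text{ for }k<j.
\end{equation}
Both $y$ and $p$ are unknowns here. Under the two conditions mentioned above, Theorem~\ref{thm:main} says that
\begin{itemize}
\itemsep0em
\item the system~\eqref{eq:system} has exactly one solution with $y(0)=Y(0)/n$, and
\item typically $Y(i)=y(i/n)n+O(\sqrt n)$, while this solution is well inside the domain of the $F^j$.
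\end{itemize}
A simple random walk shows that the order $\sqrt n$ is best possible.

\subsection{Motivation: stability under a priority rule}\label{sec:motiv}
As in~\cite{Warnke}, the proof rests on a deterministic stability estimate. Gronwall's inequality does not provide it, since two nearby paths may use different operations. We instead compare the total times that the two paths spend on each operation.

Take $d=1$ and constant vectors $F^1,F^2$ whose first coordinates satisfy $\kappa:=F^2_1-F^1_1>0$. Let $(y,p)$ solve~\eqref{eq:system}. Let $(z,q)$ obey the same constraints, with $z(t)=y(0)+\int_0^t\sum_jq_jF^j+w(t)$ for a perturbation $w$ whose coordinates are bounded by $\eta$. Writing $\Delta(t)=\int_0^t(q_2-p_2)$, we have
\[
z(t)-y(t)=(F^2-F^1)\Delta(t)+w(t).
\]
Now $\Delta$ increases only when $z_1=0\le y_1$, and then $\kappa\Delta\le\eta$. It decreases only when $y_1=0\le z_1$, and then $\kappa\Delta\ge-\eta$. Hence $|\Delta|\le\eta/\kappa$ and $z-y=O(\eta)$. This is the classical Lipschitz property of Skorokhod's one-dimensional reflection map (see~\cite{CY}). The argument never asks at which times $y_1$ vanishes. For $d$ classes we shall apply it to the operations $d+1,d,\ldots,2$ in turn, each time replacing $y_1$ by a suitable weighted sum of the more urgent classes.

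Some hypothesis is needed. Let $Y_1(0)=1$, let operation $1$ change $Y_1$ by $+1$ or $-1$ with probabilities $2/3$ and $1/3$, and let operation $2$ do nothing. Then $Y_1$ dies out with probability $1/2$ and otherwise grows linearly, so there is no deterministic limit. The cause is a class that can sustain itself but is not replenished by the less urgent operation. Our non-degeneracy condition excludes this situation.

\section{Wormald's theorem with priorities}\label{sec:main}
We write $[m]=\{1,\ldots,m\}$. All norms, distances and Lipschitz constants refer to $\ell^\infty$. Let $\cP$ be the set of probability vectors on $[d+1]$, and for a domain $\cD\subseteq\RR^{a+1}$ let
\[
\cD^+:=\{(t,y)\in\cD:\ y_1,\ldots,y_d\ge0\}.
\]
A \emph{solution} of~\eqref{eq:system} consists of a Lipschitz function $y$ with graph in $\cD^+$ and a measurable $\cP$-valued function $p$ such that~\eqref{eq:system} holds for almost all $t$.

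Consider a real $(\ell-1)\times\ell$ matrix $A$ with $A_{kj}\ge0$ for $k\ne j$. The entry $A_{kj}$ will be the expected change of class $k$ under operation $j$. Call $k\in[\ell-1]$ \emph{fed} if there is a chain $\ell=j_0,j_1,\ldots,j_r=k$ with $A_{j_ij_{i-1}}>0$ for all $i\in[r]$. Let $V$ be the set of fed classes, and $U:=[\ell-1]\setminus V$. For $S\subseteq[\ell-1]$, let $\rho(S)$ be the largest real part of an eigenvalue of $A_S:=(A_{kj})_{k,j\in S}$, with $\rho(\emptyset):=-\infty$.

\begin{definition}\label{def:regular}
The matrix $A$ is \emph{regular} if $\rho(U)<0$ or $\rho(V)>0$.
\end{definition}
\noindent
In the language of branching processes, the unfed classes are subcritical or the fed classes are supercritical. In particular, $A$ is regular if all classes are fed. For $\ell=2$ the only excluded case is $A_{11}\ge0=A_{12}$.

Functions $F^1,\ldots,F^{d+1}:\cD\to\RR^a$ satisfy the \emph{Boundary hypothesis} if there is a compact set $\cA$ of regular matrices such that, for all $x=(t,y)\in\cD^+$:
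\begin{enumerate}
\itemsep0em
\item[(B1)] if $k\le d$ and $y_k=0$, then $F^j_k(x)\ge0$ for all $j\ne k$;
\item[(B2)] if $2\le\ell\le d+1$ and $y_1=\cdots=y_{\ell-1}=0$, then $A^\ell(x):=\bigl(F^j_k(x)\bigr)_{k<\ell,\,j\le\ell}$ lies in $\cA$.
\end{enumerate}
Condition (B1) says that other operations do not remove items from an empty class. If all the matrices in (B2) are regular, then compactness is automatic on any subdomain with compact closure in $\cD$. For $d=0$ both conditions are void.

\begin{theorem}[Differential equation method with priorities]\label{thm:main}
Let $a,n\ge1$ and $0\le d\le a$ be integers, and let $\cD\subseteq\RR^{a+1}$ be a bounded domain. Let $F^1,\ldots,F^{d+1}:\cD\to\RR^a$ be $L$-Lipschitz functions, bounded in norm by $R\ge1$, that satisfy the Boundary hypothesis. Let $Y(i)\in\RR^a$ and $P(i)\in\cP$ be adapted to a filtration $(\cF_i)_{i\ge0}$, with $Y_k(i)\ge0$ for $k\le d$. Assume that, whenever $(i/n,Y(i)/n)\in\cD$,
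\begin{enumerate}
\itemsep0em
\item[(i)] $\bigl\|\E\bigl(Y(i+1)-Y(i)\mid\cF_i\bigr)-\sum_jP_j(i)F^j\bigl(i/n,Y(i)/n\bigr)\bigr\|\le\delta$ \ \emph{(Trend hypothesis)},
\item[(ii)] $\norm{Y(i+1)-Y(i)}\le\beta$ \ \emph{(Boundedness hypothesis)},
\item[(iii)] if $P_j(i)>0$, then $Y_k(i)\le\lambda n$ for all $k<j$ \ \emph{(Priority hypothesis)},
\end{enumerate}
and assume that
\begin{enumerate}
\item[(iv)] $\norm{Y(0)-\hat yn}\le\lambda n$ for a fixed point $(0,\hat y)\in\cD^+$ \ \emph{(Initial condition)}.
\end{enumerate}
Then~\eqref{eq:system} has a solution with $y(0)=\hat y$ that extends arbitrarily close to the boundary of $\cD$. It is unique, up to changing $p$ on a null set.

Moreover, there is $K=K(d,R,\cA)\ge1$, with $K=1$ if $d=0$, for which the following holds. Let $\sigma>0$ and $C:=3Ke^{KL\sigma}$, and suppose that $\lambda\ge\delta\min\{\sigma,L^{-1}\}+R/n$. Suppose that for $t\in[0,\sigma]$ the distance of $(t,y(t))$ from the boundary of $\cD$ is at least $C\lambda$, and also at least $L^{-1}$ if $d\ge1$. Then, with probability at least $1-2ae^{-n\lambda^2/(2\sigma\beta^2)}$, for all $0\le i\le\sigma n$ we have
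\begin{equation}\label{eq:main}
\bigl\|Y(i)-y(\tfrac in)n\bigr\|<C\lambda n\qquad\text{and}\qquad\Bignorm{\sum_{0\le r<i}P(r)-n\int_0^{i/n}p(t)\dd t}<C\lambda n.
\end{equation}
\end{theorem}

\begin{remark}
For $d=0$ this is~\cite[Theorem~2]{Warnke}, with $\sigma\le T$ in place of $T$ and with $2$ in place of $8$ in the exponent. The latter gain only comes from the form of Hoeffding's inequality that we use.
\end{remark}
\begin{remark}
Usually $P(i)$ is the unit vector of the next operation, so that the second estimate in~\eqref{eq:main} counts how often each operation is used. Strict priorities satisfy (iii) with $Y_k(i)=0$. The hyperplanes $y_k=0$ pass through the interior of $\cD$, and the solution may run along them. The distance $L^{-1}$ can always be arranged by increasing $L$.
\end{remark}

\subsection{Proof}\label{sec:proof}
We follow Warnke's division into an analytic, a probabilistic and a deterministic part. Subtracting a martingale from $Y$ leaves a path that satisfies~\eqref{eq:system} approximately, and the main task is to show that every such path is close to the exact solution. This is Lemma~\ref{lem:stab} below, which takes the place of Gronwall's inequality.

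We need three auxiliary facts. The first two are proved in Appendix~\ref{sec:apx}, and the third is standard (see~\cite[Section~3]{McD}). We write $A_j$ for the $j$th column of $A$.

\begin{lemma}[Weights]\label{lem:weights}
For every regular $(\ell-1)\times\ell$ matrix $A$ there is a vector $u\in[0,\infty)^{\ell-1}$ with one of the following properties:
\begin{enumerate}
\itemsep0em
\item[(a)] for some $\theta\ge0$ we have $u\cdot A_j=-\theta$ for all $j<\ell$, and $u\cdot A_\ell>-\theta$;
\item[(b)] $u\cdot A_j>0$ for all $j\in\supp(u)\cup\{\ell\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Existence]\label{lem:exist}
If the $F^j$ are Lipschitz on a bounded domain $\cD$ and satisfy (B1), then from every point of $\cD^+$ there is a solution of~\eqref{eq:system} that extends arbitrarily close to the boundary of $\cD$.
\end{lemma}

\begin{lemma}[Azuma--Hoeffding inequality]\label{lem:AH}
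Let $(M_i)_{0\le i\le m}$ be a real martingale with $M_0=0$, such that $M_{i+1}-M_i$ lies in an $\cF_i$-measurable interval of length $2\beta$. Then $\Pr(\max_{i\le m}|M_i|\ge x)\le2e^{-x^2/(2m\beta^2)}$ for all $x>0$.
\end{lemma}

\begin{lemma}[Stability]\label{lem:stab}
For $d\ge1$ there is $K_1=K_1(d,R,\cA)\ge1$ with the following property. Let the $F^j$ be as in Theorem~\ref{thm:main}, and let $(y,p)$ be a solution of~\eqref{eq:system} on $[0,\sigma]$ that keeps distance at least $L^{-1}$ from the boundary of $\cD$. Let $z:[0,\sigma]\to\RR^a$ be Lipschitz, let $q:[0,\sigma]\to\cP$ be measurable, and put $\Lambda(t):=\max_{s\le t}\norm{z(s)-y(s)}$. Assume that, for some $\eta,\zeta\ge0$, we have $\Lambda(0)\le\eta$ and, for almost all $t$,
\begin{gather}
\label{eq:approx}
\Bignorm{z'(t)-\sum_jq_j(t)F^j\bigl(t,y(t)\bigr)}\le L\Lambda(t)+\zeta,\\
\label{eq:prio}
z_k(t)\ge-\eta\ \text{ for }k\le d,\qquad\quad z_k(t)\le\eta\ \text{ if }k<j\text{ and }q_j(t)>0.
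\end{gather}
Then
\begin{equation}\label{eq:stab}
\Lambda(\sigma)+\Bignorm{\int_0^\sigma\bigl(q(t)-p(t)\bigr)\dd t}\le K_1e^{K_1L\sigma}(\eta+\zeta\sigma).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. After setting $p$ and $q$ equal to $(1,0,\ldots,0)$ on a null set, the constraints in~\eqref{eq:system} and~\eqref{eq:prio} hold for all $t$. Put $f^j(t):=F^j(t,y(t))$, which is $LR$-Lipschitz in $t$. For $m\in[d+1]$, let $\cA_m$ be the set of $(m-1)\times m$ matrices whose upper left $(\ell-1)\times\ell$ submatrix lies in $\cA$ for every $2\le\ell\le m$. These sets are compact, and $\cA_1$ consists of the empty matrix.

For a window $\cW=[s,s+h]\subseteq[0,\sigma]$ with $h>0$, define
\[
\Delta(t):=\int_s^t(q-p),\qquad\xi:=\eta+\zeta\sigma+\Lambda(s),\qquad\Gamma:=\Lambda(s+h)+\max_{t\in\cW}\norm{\Delta(t)}.
\]
Note that $\sum_j\Delta_j=0$.

\medskip\noindent\emph{Step 1: one window.} Fix $m\in[d+1]$ and $A\in\cA_m$. We claim that there are $\gamma=\gamma_A\in(0,1]$ and $K_A\ge1$, depending only on $A$, $d$ and $R$, such that $\Gamma\le K_A\xi$ for every window satisfying
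\begin{enumerate}
\itemsep0em
\item[(W1)] $LRh\le\gamma$,
\item[(W2)] $y_k<L^{-1}$ and $|f^j_k-A_{kj}|\le\gamma$ on $\cW$, for all $k<m$ and $j\le m$,
\item[(W3)] $m=d+1$, or $y_m\ge h/\gamma$ on $\cW$.
\end{enumerate}
Put $\omega:=\xi+\gamma\Gamma$. In this step the constants in $O(\cdot)$ depend only on $A$, $d$ and $R$. In particular they do not depend on $\gamma$, which is chosen at the end.

Integration by parts gives $\int_s^tf^j\Delta_j'=f^j(t)\Delta_j(t)+O(LRh\Gamma)$. So~\eqref{eq:system}, \eqref{eq:approx} and (W1) imply
\begin{equation}\label{eq:parts}
z(t)-y(t)=\sum_jf^j(t)\Delta_j(t)+O(\omega)\qquad\text{for }t\in\cW.
\end{equation}
We show by induction on $\ell=d+1,d,\ldots,2$ that $\Delta_\ell=O(\omega)$ on $\cW$. We use the following observation.
\begin{enumerate}
\item[($*$)] Let $G(t)=\int_s^tg$ and $b\ge0$. If $G(t)\le b$ for all $t\in\cW$ with $g(t)>0$, then $G\le b$ on $\cW$.
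\end{enumerate}
Indeed, $G$ is non-increasing on every interval on which it exceeds $b$. For $\ell\le m$, let $u$ be the vector that Lemma~\ref{lem:weights} gives for the upper left $(\ell-1)\times\ell$ submatrix of $A$, padded with zeros where necessary. By~\eqref{eq:system} and~\eqref{eq:prio}, we always have $u\cdot y\ge0$ and $u\cdot z\ge-O(\eta)$, and
\begin{equation}\label{eq:uy}
u\cdot y(t)=0\ \text{ if }p_\ell(t)>0,\qquad\quad u\cdot z(t)\le O(\eta)\ \text{ if }q_\ell(t)>0.
\end{equation}

\emph{Case 1: $\ell>m$.} By (W3) we have $p_\ell=0$ on $\cW$. If also $q_\ell=0$ on $\cW$, then $\Delta_\ell=0$. Otherwise $z_m(t)\le\eta$ for some $t\in\cW$, so $h/\gamma\le y_m(t)\le\Gamma+\eta$. Hence $|\Delta_\ell|\le h\le\gamma(\Gamma+\eta)\le\omega$.

\emph{Case 2: $\ell\le m$ and (a) holds.} Take the scalar product of~\eqref{eq:parts} with $u$. We use (W2) for the terms with $j\le\ell$, and the induction hypothesis for those with $j>\ell$. The induction hypothesis also gives $\sum_{j<\ell}\Delta_j=-\Delta_\ell+O(\omega)$. Thus
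\[
u\cdot(z-y)=-\theta\sum_{j<\ell}\Delta_j+(u\cdot A_\ell)\Delta_\ell+O(\omega)=(\theta+u\cdot A_\ell)\Delta_\ell+O(\omega),
\]
where $\theta+u\cdot A_\ell>0$. If $q_\ell(t)>0$, then the left side is at most $O(\eta)$ by~\eqref{eq:uy}, so $\Delta_\ell(t)\le O(\omega)$. If $p_\ell(t)>0$, then it is at least $-O(\eta)$, so $-\Delta_\ell(t)\le O(\omega)$. Now apply ($*$) to $\Delta_\ell$ and to $-\Delta_\ell$.

\emph{Case 3: $\ell\le m$ and (b) holds.} Let $2c>0$ be the minimum of $u\cdot A_j$ over $j\in\supp(u)\cup\{\ell\}$. If $\gamma$ is small enough, then (W2) gives $u\cdot f^j\ge c$ on $\cW$ for these $j$. Consider any other $j$, and any $k\in\supp(u)$. Replacing $y_k(t)$ by $0$ moves the point $(t,y(t))$ by less than $L^{-1}$, so it stays in $\cD^+$. Hence $f^j_k(t)\ge-Ly_k(t)$ by (B1). Altogether,
\begin{equation}\label{eq:super}
u\cdot f^j\ge c\indic{j=\ell}-L\,u\cdot y\qquad\text{on }\cW,\text{ for all }j\in[d+1].
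\end{equation}
With~\eqref{eq:approx} this yields $(u\cdot z)'\ge cq_\ell-L\,u\cdot z-O(L\Gamma+\zeta)$ almost everywhere on $\cW$. Multiplying by $e^{L(t-s)}\in[1,e]$ and integrating, we obtain
\[
c\int_s^tq_\ell\le e^{L(t-s)}\,u\cdot z(t)-u\cdot z(s)+O(\omega).
\]
By~\eqref{eq:uy}, the right side is at most $O(\omega)$ whenever $q_\ell(t)>0$. So $\int_\cW q_\ell=O(\omega)$ by ($*$). The same computation for $(y,p)$ has no error terms and gives $\int_\cW p_\ell=0$. Hence $\Delta_\ell=O(\omega)$.

This completes the induction. It follows that $\Delta_1=-\sum_{j\ge2}\Delta_j=O(\omega)$, and then $z-y=O(\omega)$ on $\cW$ by~\eqref{eq:parts}. So $\Gamma\le K'(\xi+\gamma\Gamma)$ for some $K'=K'(A,d,R)\ge1$. Choosing $\gamma\le1/(2K')$, and small enough for Case~3, proves the claim with $K_A=2K'$.

\medskip\noindent\emph{Step 2: covering $[0,\sigma]$ by windows.} Cover each $\cA_m$ by finitely many open balls with centres $A\in\cA_m$ and radii $\gamma_A/2$. Let $\gamma_0$ be the smallest $\gamma_A$, and $K_0$ the largest $K_A$, among all these centres. Both depend only on $d$, $R$ and $\cA$. Divide $[0,\sigma]$ into $r:=\lceil8LR\sigma/\gamma_0^2\rceil$ windows of equal length $h\le\gamma_0^2/(8LR)$.

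Given one such window $\cW=[s,s+h]$, let $m$ be the least $k\le d$ with $y_k(s)\ge\gamma_0/(4L)$, or $m=d+1$ if there is none. Replacing $y_1(s),\ldots,y_{m-1}(s)$ by zeros moves $(s,y(s))$ by less than $\gamma_0/(4L)$, to a point $x\in\cD^+$. By (B2) the matrix $A^m(x)$ lies in $\cA_m$, and so it is within $\gamma_A/2$ of a centre $A$. On $\cW$ we have, for $k<m$ and $j\le m$,
\[
|f^j_k-A_{kj}|\le\frac{\gamma_A}2+\frac{\gamma_0}4+LRh\le\gamma_A\qquad\text{and}\qquad y_k\le\frac{\gamma_0}{4L}+Rh<\frac1L.
\]
If $m\le d$, then also $y_m\ge\gamma_0/(4L)-Rh\ge\gamma_0/(8L)\ge h/\gamma_A$. So (W1)--(W3) hold, and $\Gamma\le K_0\xi$.

Consequently $\xi$ grows by a factor of at most $1+K_0$ from one window to the next, starting from a value of at most $2(\eta+\zeta\sigma)$. The left side of~\eqref{eq:stab} is at most the sum of $\Gamma$ over all windows. This sum is at most $2(1+K_0)^r(\eta+\zeta\sigma)$, which proves the lemma.
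\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the \emph{analytic part}. Existence is Lemma~\ref{lem:exist}, and for $d=0$ uniqueness is classical. For $d\ge1$, let $(y,p)$ and $(z,q)$ be solutions on a compact interval with the same initial value. Increase $L$ until $L^{-1}$ is smaller than the distance of the graph of $y$ from the boundary. Then Lemma~\ref{lem:stab} with $\eta=\zeta=0$, applied to every initial segment, gives $z=y$, and $q=p$ almost everywhere.

For the \emph{probabilistic part}, let $I$ be the least $i\ge0$ such that $i=\floor{\sigma n}$ or $(i/n,Y(i)/n)\notin\cD$. Put $D(i):=\indic{i<I}\bigl(Y(i+1)-Y(i)\bigr)$ and
\[
M(i):=\sum_{0\le r<i}\bigl[D(r)-\E(D(r)\mid\cF_r)\bigr].
\]
By (ii), each coordinate of $M$ satisfies the assumptions of Lemma~\ref{lem:AH}. So the event $\cM$ that $\norm{M(i)}<\lambda n$ for all $i\le I$ fails with probability at most $2ae^{-n\lambda^2/(2\sigma\beta^2)}$.

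In the \emph{deterministic part} we assume $\cM$ and prove~\eqref{eq:main} for all $i\le I$. This suffices: the case $i=I$ and the distance condition give $(I/n,Y(I)/n)\in\cD$, so that $I=\floor{\sigma n}$. By (iv) we may assume $I\ge1$, and hence $1/n\le\sigma$.

Define $z$ on $[0,I/n]$ by $z(i/n):=(Y(i)-M(i))/n$ and linear interpolation. Put $q(t):=P(\floor{tn})$, and define $\Lambda$ as in Lemma~\ref{lem:stab}. Then $\Lambda(0)\le\lambda$, and
\begin{equation}\label{eq:zY}
\norm{z(i/n)-Y(i)/n}<\lambda\qquad\text{for }i\le I.
\end{equation}
Let $i<I$ and $i/n<t<(i+1)/n$. Then $z'(t)=\E(D(i)\mid\cF_i)$, and the points $(i/n,Y(i)/n)$ and $(t,y(t))$ of $\cD$ have distance at most $\Lambda(t)+\lambda+R/n$. So (i) gives $\norm{z'(t)}\le R+\delta$ and
\begin{equation}\label{eq:zprime}
\Bignorm{z'(t)-\sum_jq_j(t)F^j\bigl(t,y(t)\bigr)}\le L\bigl(\Lambda(t)+\lambda+R/n\bigr)+\delta.
\end{equation}

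If $d=0$, we finish as in~\cite{Warnke}. By~\eqref{eq:zprime}, the function $G:=\Lambda+\lambda+R/n$ satisfies $G(t)\le2\lambda+R/n+\int_0^t(LG+\delta)$. Gronwall's inequality gives
\[
G(t)\le\bigl(2\lambda+R/n+\delta\min\{t,L^{-1}\}\bigr)e^{Lt}\le3e^{L\sigma}\lambda.
\]
With~\eqref{eq:zY} this proves the first estimate in~\eqref{eq:main}, and the second is trivial.

Now let $d\ge1$. The lower bound on $\lambda$ gives $R/n\le\lambda$ and $\delta/n\le\delta\sigma\le(1+L\sigma)\lambda$. By~\eqref{eq:zY} we have $z_k\ge-\lambda$ for $k\le d$. If $i<I$, $i/n<t<(i+1)/n$ and $q_j(t)>0$, then (iii) shows that, for $k<j$,
\[
z_k(t)\le Y_k(i)/n+\lambda+(R+\delta)/n\le(4+L\sigma)\lambda.
\]
So for each $i\le I$, Lemma~\ref{lem:stab} applies on $[0,i/n]$ with $\eta:=(4+L\sigma)\lambda$ and $\zeta:=2L\lambda+\delta$. Here $\eta+\zeta\sigma\le(5+4L\sigma)\lambda\le5e^{L\sigma}\lambda$. By~\eqref{eq:stab} and~\eqref{eq:zY}, both left sides in~\eqref{eq:main} are less than $\bigl(1+5K_1e^{(K_1+1)L\sigma}\bigr)\lambda n$. This is at most $C\lambda n$ for $K:=2K_1$.
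\end{proof}

\subsection{Extensions and complements}

\subsubsection{Weakening the conditions}
The first lemma is in the spirit of the extensions in~\cite{Warnke}. The second shows that it suffices to condition on the current state. It uses the well-known device of a Markov process with the same marginals (see, e.g.,~\cite{Gy}).

\begin{lemma}[Stopping early]\label{lem:stop}
If (i)--(iii) are only assumed for $i<I^*$, where $I^*$ is a stopping time, then the conclusion of Theorem~\ref{thm:main} holds for $0\le i\le\min\{\sigma n,I^*\}$.
\end{lemma}
\begin{proof}
Replace $I$ by $\min\{I,I^*\}$ in the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{lemma}[Forgetting the history]
Suppose that $P(i)$ is a function of $Y(i)$, and that (i) is only assumed with $\E(\,\cdot\mid Y(i))$ in place of $\E(\,\cdot\mid\cF_i)$. Then the first estimate in~\eqref{eq:main} holds for all $0\le i\le\sigma n$ with probability at least $1-2a\sigma n\,e^{-n\lambda^2/(2\sigma\beta^2)}$.
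\end{lemma}
\begin{proof}
Let $\tilde Y$ be the Markov chain that starts with the law of $Y(0)$, and whose $i$th transition kernel is the conditional law of $Y(i+1)$ given $Y(i)$. By induction, $(\tilde Y(i),\tilde Y(i+1))$ has the law of $(Y(i),Y(i+1))$. So Theorem~\ref{thm:main} applies to $\tilde Y$ with its natural filtration. This bounds the failure probability for each single $Y(i)$, and we sum over $1\le i\le\sigma n$.
\end{proof}

\subsubsection{Finding the solution}
The proportions $p_j(t)$ are determined by linear equations, which say that the empty classes stay empty. This identifies~\eqref{eq:system} with phase equations of the kind used in~\cite{W95,W03}.

\begin{lemma}[Balance equations]
In the setting of Theorem~\ref{thm:main}, let $m=m(t)$ be the least $k\le d$ with $y_k(t)>0$, or $d+1$ if there is none. For almost all $t$, the vector $p(t)$ is the only probability vector supported on $[m]$ with $\sum_jp_j(t)F^j_k(t,y(t))=0$ for all $k<m$.
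\end{lemma}
\begin{proof}
If $k<m$, then $y_k$ has a minimum at $t$. So $p(t)$ solves these equations for almost all $t$. Given two solutions $p$ and $\tilde p$, we show $p_\ell=\tilde p_\ell$ by induction on $\ell=m,\ldots,2$, which implies $p=\tilde p$. Apply Lemma~\ref{lem:weights} to $A=A^\ell(t,y(t))$. In case (a) we have $0=\sum_j(p_j-\tilde p_j)\,u\cdot F^j=(\theta+u\cdot A_\ell)(p_\ell-\tilde p_\ell)$. In case (b) we have $u\cdot F^\ell>0$, and $u\cdot F^j\ge0$ for all $j$ by (B1), so $p_\ell=\tilde p_\ell=0$.
\end{proof}

\subsubsection{Regularity cannot be relaxed}
The next lemma shows that Theorem~\ref{thm:main} becomes false, even with error $o(n)$, if the matrix $A^{d+1}(x)$ is allowed to range over a neighbourhood of any non-regular matrix.

\begin{lemma}[Counterexamples]\label{lem:sharp}
Let $d\ge1$, and let $A$ be a $d\times(d+1)$ matrix with $A_{kj}\ge0$ for $k\ne j$ that is not regular. Then there are a box $\cD\subseteq\RR^{d+2}$ and affine functions $F^j$, satisfying (B1) and $A^{d+1}(0)=A$, with the following property. For all large $n$, two deterministic processes satisfy (i)--(iv) with $\hat y=0$, $\delta=O(1/n)$, $\beta=O(1)$ and $\lambda=n^{-1/3}$, keep rescaled distance at least $1/2$ from the boundary for $i\le n/2$, and differ by $\Omega(n)$ at step $\floor{n/2}$.
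\end{lemma}
\begin{proof}
Put $a=\ell=d+1$. By assumption $\rho(V)\le0\le\rho(U)$. Define
\[
F^j_k(t,y):=A_{kj}-t\indic{j=k\in V}\quad\text{for }k\le d,\qquad\quad F^j_\ell(t,y):=\indic{j=\ell}.
\]
We construct two solutions of~\eqref{eq:system} on $[0,2]$ that start at $0$, using the Perron--Frobenius facts recalled in Appendix~\ref{sec:apx}.

For $t>0$ the matrix $(t\,\mathrm{Id}-A_V)^{-1}$ is non-negative. So there is a probability vector $p(t)$, supported on $V\cup\{\ell\}$ and continuous in $t>0$, with $p_\ell(t)>0$ and $\sum_jp_j(t)F^j_k=0$ for $k\in V$. The same equation holds for $k\in U$, since $A_{kj}=0$ for $k\in U$ and $j\in V\cup\{\ell\}$. This gives a solution with $y_1=\cdots=y_d=0$ and $y_\ell(t)>0$ for $t>0$.

Next let $u\ne0$ be a non-negative left eigenvector of $A_U$ with eigenvalue $\rho(U)$, padded with zeros. Then $u\cdot F^j\ge0$ for all $j$. By Lemma~\ref{lem:exist}, applied on a large box, there is a solution on $[0,2]$ starting at $\eps u$. Along it $u\cdot y$ stays positive, so $p_\ell=0$ almost everywhere. Letting $\eps\to0$, as in the proof of that lemma, gives a solution starting at $0$ with $y_\ell=0$.

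Take $\cD=(-1,1)\times(-B,B)^a$ with $B$ large. For either solution, $Y(i):=y(i/n)n$ and $P(i):=n\int_{i/n}^{(i+1)/n}p$, frozen after step $n$, have the stated properties.
\end{proof}

\subsection{An application: minimum degree greedy}
This algorithm builds an independent set by repeatedly choosing a uniformly random vertex of minimum degree, and deleting it together with its neighbours. Wormald~\cite{W95} analysed it on random regular graphs. Jonckheere and S\'aenz~\cite{JS} treat degree sequences for which it is asymptotically optimal, and Bermolen, Jonckheere, Larroca and S\'aenz~\cite{BJLS} obtain fluid limits for smoothed versions of it.

We run the algorithm on the configuration model with $n$ vertices, exposing pairs of half-edges only when they are deleted. Assume that the squares of the degrees sum to $O(n)$, and let $b$ be the maximum degree. Isolated vertices always join the independent set. We therefore leave them in the graph, and let each step choose a vertex $v$ of smallest positive degree $J$. The choice of the next $v$ is included in $\cF_i$, and $P(i)$ is the $J$th unit vector. Let $Y_k$ count the remaining vertices of degree $k$, and let $Y_{h,k}$ count those among them with initial degree $h$. Put $S:=\sum_kkY_k$ and $N:=\sum_kk(k-1)Y_k/S$. The size of the output is the number of steps plus the final value of $Y_0$.

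Fix $d$ and $\eps>0$, and suppose that $J\le d$ and $S>\eps n$. The step exposes $O(b)$ pairs, so all our variables change by $O(b)$. The partners of the exposed half-edges can be coupled with independent uniform samples from the $S$ half-edges. The coupling is exact unless a sample lies on $v$ or two samples lie on the same vertex, which has probability $O(b^2/n)$. The first $J$ samples delete their vertices. They are followed by $JN$ samples on average, each of which lowers a degree by one. Hence
\begin{equation}\label{eq:onestep}
\begin{split}
\E\bigl(Y_{h,k}(i+1)-Y_{h,k}(i)\mid\cF_i\bigr)={}&-\indic{v\text{ is counted by }Y_{h,k}}\\
&+\frac JS\Bigl(N(k+1)Y_{h,k+1}-(1+N)kY_{h,k}\Bigr)+O(b^3/n).
\end{split}
\end{equation}
The same formula holds without the index $h$, and the expected change of $S$ is $-2J(1+N)+O(b^3/n)$. Writing $s$ for $S/n$ and $\nu$ for $N$, we are led to
\begin{equation}\label{eq:F}
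F^j_k=-\indic{j=k}+\frac js\Bigl(\nu(k+1)y_{k+1}-(1+\nu)ky_k\Bigr)\qquad\text{for }0\le k\le d\text{ and }j\in[d+1],
\end{equation}
with priority classes $y_1,\ldots,y_d$.

These functions satisfy the Boundary hypothesis whenever $s>\eps$ and $\nu,y_{d+1}$ are bounded and non-negative on $\cD^+$. Condition (B1) is clear. The matrices in (B2) have entries
\[
A_{kj}=-\indic{j=k}+j\kappa\indic{k=\ell-1},\qquad\text{where }\kappa=\nu\ell y_\ell/s\ge0\text{ is bounded}.
\]
For every $\kappa\ge0$ we have $A_U=-\mathrm{Id}$, since class $\ell-1$ is fed when $\kappa>0$. So these matrices lie in a compact set of regular matrices. This includes the critical value $\kappa=1/(\ell-1)$, at which class $\ell-1$ can start to grow.

\begin{example}[Bounded degrees]
Suppose that all degrees are at most $d$ and that $S(0)>2\eps n$. We track $Y_0,\ldots,Y_d$, taking $y_{d+1}:=0$, $s:=\sum_kky_k$ and $\nu:=\sum_kk(k-1)y_k/s$ in~\eqref{eq:F}. Let $\cD$ be given by $|t|<d+1$, $|y_k|<2$ and $s>\eps$. Along the solution from $Y(0)/n$ we have $y_0'\ge0$, $\sum_ky_k'\le0$ and $s'\le-2$. So it keeps distance at least $\min\{1,\eps/d^2\}$ from the boundary up to the time $\sigma\le d/2$ at which $s=2\eps$. For large $n$, Theorem~\ref{thm:main} applies with $\delta=O(1/n)$, $\beta=O(1)$ and any $\lambda$ between $n^{-1/2}$ and a small constant. With probability $1-O(e^{-\Omega(n\lambda^2)})$ we obtain
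\[
Y_k(i)=y_k(i/n)n+O(\lambda n)\qquad\text{for all }0\le k\le d\text{ and }0\le i\le\sigma n,
\]
where the constants depend only on $d$ and $\eps$.
\end{example}

For unbounded degrees we describe the vertices of large degree by two parameters. A reduction of this kind was used for the Karp--Sipser algorithm by Aronson, Frieze and Pittel~\cite{AFP}.

\begin{corollary}[Unbounded degrees]
Consider uniformly random simple graphs on $n$ vertices with given degrees whose fourth powers sum to $O(n)$. Suppose that, for each $h\ge0$, the proportion of vertices of degree $h$ tends to $\pi_h$, where $\pi_0<1$. Then the size of the output of minimum degree greedy, divided by $n$, converges in probability to a constant $\alpha(\pi)$. The same holds in $G(n,c/n)$ for every fixed $c>0$, with $\pi$ the Poisson distribution of mean $c$.
\end{corollary}

\begin{proof}
The configuration model is simple with probability bounded away from zero when the sum of the squared degrees is of the same order as the sum of the degrees~\cite{Janson}. Moreover, $G(n,c/n)$ is uniform given its degrees, which satisfy our assumptions with high probability. So it suffices to treat the configuration model.

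Let $\mu:=\sum_hh\pi_h$. Fix $0<\eps<\min\{1,\mu/2\}$, and let $d\ge1$ be minimal with $\sum_{h>d}h\pi_h<\eps$. We only consider steps with $S>\eps n$. For large $n$, some vertex of initial degree at most $d$ then has positive degree, so $J\le d$. Also $N=O(1)$ and $b=O(n^{1/4})$.

Define $X(0):=1$, $W(0):=0$ and
\[
X(i+1)-X(i):=-X(i)J(1+N)/S,\qquad W(i+1)-W(i):=X(i)JN/S.
\]
These increments are $O(1/n)$, and $(X,W)$ stays in the triangle $\cT:=\{x,w\ge0,\ x+w\le1\}$. Put $B_{h,k}(x,w):=\binom hkx^kw^{h-k}$, with $B_{h,k}:=0$ for $k>h$. For fixed $h$, Taylor's theorem and $(h-k)\binom hk=(k+1)\binom h{k+1}$ show that the increment of $B_{h,k}(X,W)$ is
\[
\frac JS\Bigl(N(k+1)B_{h,k+1}-(1+N)kB_{h,k}\Bigr)+O(n^{-2}).
\]
For $k>d$ the indicator in~\eqref{eq:onestep} vanishes. So the differences $Z_k:=Y_{h,k}-n\pi_hB_{h,k}(X,W)$, for $d<k\le h$, start at $o(n)$, change by $O(n^{1/4})$ per step, and have drift $O(\max_k|Z_k|/n)+o(1)$. There are at most $n$ steps. By Lemma~\ref{lem:AH} and the discrete Gronwall inequality, with high probability all $Z_k$ remain $o(n)$.

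Now put
\[
g:=\sum_h\pi_hB_{h,d+1}\qquad\text{and}\qquad H:=\sum_h\pi_h\sum_{k>d}k(k-1)B_{h,k}.
\]
Initial degrees above $h_0$ contribute $O(h_0^{-2})$ to $\sum_kk^2Y_k/n$, to $g$ and to $H$. Hence there is a sequence $\delta_n\to0$ such that, with high probability, in all steps with $S>\eps n$ we have
\begin{equation}\label{eq:closure}
\bigl|Y_{d+1}/n-g(X,W)\bigr|+\Bigl|\sum_{k>d}k(k-1)Y_k/n-H(X,W)\Bigr|\le\delta_n.
\end{equation}
On $\cT$ we have $0\le g\le1$ and $H\ge0$, and the partial derivatives of both functions are bounded by $\sum_hh^3\pi_h<\infty$. We extend them to Lipschitz functions on $\RR^2$ by composing with the nearest point projection onto $\cT$.

We track $Y_0,\ldots,Y_d,S,nX,nW$. In~\eqref{eq:F} we take $y_{d+1}:=g(x,w)$ and $\nu:=\bigl(\sum_{k\le d}k(k-1)y_k+H(x,w)\bigr)/s$. The components of $F^j$ for $s$, $x$ and $w$ are $-2j(1+\nu)$, $-j(1+\nu)x/s$ and $j\nu x/s$. The initial values are $y_k=\pi_k$, $s=\mu$, $x=1$ and $w=0$. Let $\cD$ be the box in which $\eps<s<\mu+1$ and all other coordinates, including time, have absolute value less than $2+\mu+(d+1)\mu/\eps$.

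Along the solution we have $s'\le-2$, $(x,w)\in\cT$, $y_0'\ge0$ and $\sum_{k\le d}y_k'\le(d+1)|s'|/(2\eps)$. So it reaches $s=2\eps$ at some time $\sigma\le\mu/2$, and until then it keeps distance at least $\eps$ from the boundary. Apply Lemma~\ref{lem:stop}, stopping when~\eqref{eq:closure} first fails, with $L$ a large constant, $\delta=o(1)$, $\beta=O(n^{1/4})$ and $\lambda\to0$ sufficiently slowly. With high probability, at step $\floor{\sigma n}$ we have $Y_0=y_0(\sigma)n+o(n)$ and $S=2\eps n+o(n)$.

At most $S$ non-isolated vertices remain at that step. So with high probability the output size is within $3\eps n$ of $\alpha_\eps n$, where $\alpha_\eps:=\sigma+y_0(\sigma)$ depends only on $\pi$ and $\eps$. It follows that $|\alpha_\eps-\alpha_{\eps'}|\le3(\eps+\eps')$, and $\alpha(\pi):=\lim_{\eps\to0}\alpha_\eps$ has the required property.
\end{proof}

\section{Concluding remarks}\label{sec:final}
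To apply Theorem~\ref{thm:main} to a prioritised algorithm with bounded steps, one computes the drift of each operation and inspects the matrices in (B2). The algorithm need not be modified, and its phase transitions need not be located.

Three limitations remain. The constant $K$ comes from a compactness argument, and we have not estimated its growth with $d$. As in the Lipschitz case, the error $O(\sqrt n)$ is only obtained away from singularities of the $F^j$, such as the very end of a greedy algorithm. Finally, the induction in Lemma~\ref{lem:stab} uses a single linear order of priorities. It would be interesting to find the analogue of Definition~\ref{def:regular} for processes that serve several priority lists in each step.

\small
\normalsize

\appendix
\section{Appendix: proofs of the auxiliary lemmas}\label{sec:apx}
Let $B$ be a square matrix with non-negative off-diagonal entries, and let $\rho$ be the largest real part of its eigenvalues. The Perron--Frobenius theorem, applied to $B+c\,\mathrm{Id}$ for large $c$, shows that $B$ has a non-zero, non-negative left eigenvector with eigenvalue $\rho$. If $\rho<0$, then $-B^{-1}=\int_0^\infty e^{tB}\dd t$ has non-negative entries.

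\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Put $B:=A_{[\ell-1]}$. Since $A_{kj}=0$ for $k\in U$ and $j\in V$, the matrix $B$ is block triangular, and $\rho([\ell-1])=\max\{\rho(U),\rho(V)\}$.

We first claim the following. If $u\ge0$ does not vanish identically on $V$, and $u\cdot A_j=\rho(V)u_j$ for all $j\in V$, then $u\cdot A_\ell>0$. Suppose instead that $u\cdot A_\ell=0$. If $j=\ell$, or if $j\in V$ and $u_j=0$, then $u\cdot A_j=0$ is a sum of non-negative terms, so $u_k=0$ whenever $A_{kj}>0$. Following the chains that define $V$, we find that $u$ vanishes on $V$. This contradiction proves the claim.

If $\rho(V)>0$, let $u$ be a non-negative left eigenvector of $A_V$ for $\rho(V)$, padded with zeros. By the claim, (b) holds. Otherwise $\rho(U)<0$ by regularity. If also $\rho(V)<0$, then $u:=-(1,\ldots,1)B^{-1}$ satisfies (a) with $\theta=1$. Finally, if $\rho(V)=0$, then $B$ has a non-zero left null vector $u\ge0$. It does not vanish identically on $V$, since $U$ is empty or $A_U$ is invertible. By the claim, (a) holds with $\theta=0$.
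\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $R\ge1$ bound the norms of the $F^j$, and let $2r$ be the distance of the starting point from the boundary. We work in the closed ball of radius $r$ around this point. Let $y^+$ be obtained from $y$ by replacing the negative coordinates among $y_1,\ldots,y_d$ by zeros. This operation maps the ball into itself. For $\eps>0$ put $\chi_k:=\min\{1,y_k^+/\eps\}$ for $k\le d$, and $\chi_{d+1}:=1$. Then $p^\eps_j(y):=\chi_j\prod_{k<j}(1-\chi_k)$ defines a probability vector.

The equation $y'=\sum_jp^\eps_j(y)F^j(t,y^+)$ has a Lipschitz right side, and so it has a solution $y^\eps$ for a time $r/R$. If $k\le d$ and $y^\eps_k\le0$, then $p^\eps_k=0$, and $(y^\eps_k)'\ge0$ by (B1). Hence the graph of $y^\eps$ stays in $\cD^+$. Also $0\le p^\eps_j(y^\eps)y^\eps_k\le\eps$ for $k<j$.

The functions $y^\eps$ are $R$-Lipschitz. So, along some sequence $\eps\to0$, they converge uniformly to a function $y$, and $p^\eps(y^\eps)$ converges weakly in $L^2$ to a $\cP$-valued function $p$. The integrated differential equation passes to the limit, and $\int p_jy_k=0$ for $k<j$. Thus $(y,p)$ solves~\eqref{eq:system}. We now repeat the construction from the endpoint. Since $\cD$ is bounded, the successive values of $r$ tend to zero.
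\end{proof}

\end{document}
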